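# Discrete Gradient Methods Can Converge to Nonstationary Points of Convex Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

*Abstract:* The discrete gradient method (DGM) and the limited memory discrete gradient bundle method (LDGBM) minimize nonsmooth functions from function values. Their convergence theory needs discrete gradients to approximate the subdifferential uniformly near a point. We prove that, for a semismooth regular function of at least two variables, this happens only where the subdifferential is a singleton. We then show that convergence itself fails. On the maximum of two linear functions, DGM converges to a nonstationary point from every starting point outside a thin strip. This holds for all descent parameters $0<c_2\le c_1<1$ if the radii are nonincreasing and summable, the difference steps are small relative to them, and each direction search begins with a fixed direction of maximum norm less than $1-c_2$. On the same family, LDGBM fails from an open set of starting points, with unit or short constant trial steps. A second example, with a fixed difference stencil and an initial coordinate direction, defeats every line search and every limited memory update from a hyperplane of starting points. In particular, the convergence theorem stated for LDGBM is false.

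*Keywords:* Nondifferentiable optimization, derivative free optimization, discrete gradient, bundle methods, counterexamples.

## 1 Introduction

We study the limits of two derivative free methods for the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous (LLC). Both methods replace subgradients by the discrete gradients of Bagirov [2, 3].

The first is the discrete gradient method (DGM) [3]. Its convergence is known under the hypothesis that discrete gradients approximate the subdifferential uniformly. The second is the limited memory discrete gradient bundle method (LDGBM) of Karmitsa and Bagirov [10], which combines DGM with the limited memory bundle method (LMBM) [8]. In [10, Lemma 3.3] the uniform approximation is derived from pointwise assumptions that all convex functions satisfy. It is then used in [10, Theorem 3.6] to conclude that accumulation points are stationary for semismooth functions with bounded level sets. Convergence for semismooth functions is also stated for later variants [4, 9], which we do not examine here.

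Other methods are known to approach nonstationary points of convex functions. There are examples for steepest descent [16], the Nelder–Mead method [14], limited memory BFGS [1], and BFGS [17]. Our examples borrow the geometrically shrinking zigzag of Wolfe [16]. However, DGM and LDGBM contain a stationarity test designed to detect such behaviour, and in our examples they pass this test at every scale.

It is also known that coordinate difference quotients need not form a subgradient [11]. The usual remedy is random sampling, which gives almost sure convergence of a derivative free gradient sampling method [12]. The recent lower bounds for deterministic methods [7, 13] concern the number of queries in high dimension, and do not decide whether a particular method converges. We know of no earlier nonconvergence example for DGM or LDGBM.

In this paper we prove three results.

1. For $n\ge2$, the uniform approximation fails at *every* kink of *every* convex function, and more generally of every semismooth regular function (Theorem 3.1).
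2. DGM fails on the maximum of two linear functions from all starting points outside a thin strip (Theorem 3.6). We assume nonincreasing summable radii, relatively small difference steps, and a fixed first direction $g^\circ$ with $\|g^\circ\|_\infty<1-c_2$. For $g^\circ=(1,\dots,1)/\sqrt n$, the last condition holds for all $n\ge 2$ when $c_2\le0.29$.
3. LDGBM fails on the same family from an open set of starting points, under stated conventions on the matrices and step sizes (Theorem 3.8). For $n\ge4$, a fixed stencil and an initial coordinate direction, another function makes it fail from a hyperplane of starting points, whatever the line search and limited memory updates (Theorem 3.9).

Except in Theorem 3.9, the error does not come from a small difference step that crosses a kink. It comes from the one coordinate of the discrete gradient that is fixed by the mean value identity. Shrinking or randomizing the difference steps therefore does not remove it.

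The rest of the paper proceeds as follows. Section 2 fixes the notation and describes the methods. Section 3 contains the results and their proofs. Section 4 traces one run in exact arithmetic, and Section 5 concludes.

## 2 Background

In this section we collect the facts from nonsmooth analysis that we need, and then specify the two methods.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $S_1$ for the unit sphere, $B(x;r)$ for an open ball, $e_1,\dots,e_n$ for the coordinate vectors, and $a_+=\max\{a,0\}$. Coordinates carry subscripts and iterates carry superscripts.

The Clarke subdifferential is denoted by $\partial f(x)$. The Goldstein subdifferential is $\partial^G_\varepsilon f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\varepsilon}\partial f(y)$. A point is *stationary* (substationary in [10]) if $0\in\partial f(x)$.

We use two facts from [6]. First, $\partial f$ is locally bounded and upper semicontinuous. Second, by Lebourg's mean value theorem, $f(y)-f(x)=\xi^T(y-x)$ for a subgradient $\xi$ at some point between $x$ and $y$.

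The function $f$ is *regular* at $x$ if $f'(x,d)=\max_{\xi\in\partial f(x)}\xi^Td$ for all $d$. It is *semismooth* at $x$ [15] if, for every $d$,

$$\xi^Td\to f'(x,d)\qquad\text{whenever }\xi\in\partial f(x+td'),\quad d'\to d,\quad t\downarrow0 .$$

Convex functions and finite maxima of $C^1$ functions have both properties.

For $g\in S_1$, let $i(g)$ be an index maximizing $|g_j|$, with ties broken by a fixed rule. Take a radius $\zeta>0$, a difference step $z>0$, a number $\alpha\in(0,1]$, and signs $\omega\in\{-1,1\}^n$. Put

$$p^0=x+\zeta g,\qquad p^j=p^{j-1}+z\alpha^j\omega_je_j,\quad j=1,\dots,n.$$

**Definition 2.1** ([3, 10]). The *discrete gradient* $\Gamma=\Gamma(x,g)$ has the coordinates

$$\Gamma_j=\frac{f(p^j)-f(p^{j-1})}{z\alpha^j\omega_j},\qquad j\ne i(g).$$

Its remaining coordinate is determined by the mean value identity

$$f(x+\zeta g)-f(x)=\zeta\, g^T\Gamma .\tag{1}$$

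In [3, 10] one takes $z=z(\zeta)$ with $z(\zeta)/\zeta\to0$ as $\zeta\downarrow0$. Since $|g_{i(g)}|\ge n^{-1/2}$, the discrete gradients of a Lipschitz function are uniformly bounded.

### 2.2 Discrete Gradient Method

We follow the description in [10, Section 2.2]. The parameters are $0<c_2\le c_1<1$ and positive sequences $\zeta_k,z_k,\delta_k\to0$. The first direction of each direction search is left to the user, and we take it to be a fixed $g^\circ\in S_1$. Outer iteration $k$ starts at $x=x^k$ and uses $\zeta=\zeta_k$, $z=z_k$ and $\delta=\delta_k$.

1. Start a *direction search* with the bundle $V=\{\Gamma(x,g^\circ)\}$.
2. Let $\bar v$ be the shortest vector in $\operatorname{conv}V$, and let $\nu=\|\bar v\|$. If $\nu\le\delta$, set $x^{k+1}=x$ and end the outer iteration.
3. Set $d=-\bar v/\nu$ and apply the descent test
$$f(x+\zeta d)-f(x)\le-c_1\zeta\nu.\tag{2}$$
If it fails, add $\Gamma(x,d)$ to $V$ and return to Step 2.
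4. Replace $x$ by $x+td$, where $t$ is the largest number such that
$$f(x+td)-f(x)\le-c_2t\nu,\tag{3}$$
and return to Step 1.

By (2), every step has $t\ge\zeta$. If $t$ is finite, then equality holds in (3).

### 2.3 Limited Memory Discrete Gradient Bundle Method

LDGBM [10, Section 3] keeps a direction $g$, initially $g^\circ$, together with an aggregate vector $\tilde v$, a locality measure $\tilde\beta$ and a positive definite matrix $D$. Its search direction and predicted descent are

$$d=-D\tilde v,\qquad w=-\tilde v^Td+2\tilde\beta .$$

At the start of an outer iteration and after each serious step, it sets $\tilde v=\Gamma(x,g)$ and $\tilde\beta=0$. Outer iteration $k$ ends as soon as

$$\tfrac12\|\tilde v\|^2+\tilde\beta\le\delta_k.\tag{4}$$

The method then sets $x^{k+1}=x$, $g=d/\|d\|$, and

$$\zeta_{k+1}=q\zeta_k,\qquad\delta_{k+1}=\min\{\sigma\delta_k,w\},\tag{5}$$

where $q,\sigma\in(0,1)$. We take the final tolerance to be zero, so the method stops only if $\delta_{k+1}=0$. A positive tolerance merely cuts the runs below short.

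If (4) fails, a line search produces a trial point $y=x+td$, and $g$ becomes $d/\|d\|$. A *serious step* moves to $y$ and requires

$$f(y)\le f(x)-\varepsilon_Ltw,\qquad\varepsilon_L\in(0,1/2).\tag{6}$$

A *null step* keeps $x$ and computes $\Gamma(y,g)$, with a locality measure of at least $\gamma\|y-x\|^2$, where $\gamma\ge0$. It replaces $\tilde v$ by a convex combination of $\tilde v$, $\Gamma(y,g)$ and the discrete gradient computed at $x$. The locality measures are combined with the same weights, the one at $x$ being zero.

The matrix $D$ comes from the limited memory BFGS or SR1 formula [5], applied to steps $s$ and differences $u$ of discrete gradients. Each of our two theorems on LDGBM uses one of the following properties.

- **(M1)** $D$ is a multiple of the identity plus a matrix whose range lies in the span of the stored vectors $s$ and $u$.
- **(M2)** $D=I$ until the first step. After a serious step with $s^Tu>0$, the new matrix satisfies the secant equation $Du=s$. The start of an outer iteration leaves $D$ unchanged.

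Property (M1) holds for both formulae, with any scaling, skipped updates, restarts, or added multiples of the identity. Property (M2) describes the BFGS update without restarts or such corrections, as it appears in the pseudo-code of [10].

## 3 Counterexamples

In this section we first determine where discrete gradients approximate the subdifferential uniformly. We then construct the failing runs.

### 3.1 Approximation of the Subdifferential

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be LLC, and let $z(\zeta)/\zeta\to0$ as $\zeta\downarrow0$.*

*(a) If $\partial f(x)=\{\xi\}$, then $\Gamma(y,g)\to\xi$ as $y\to x$ and $\zeta\downarrow0$, uniformly in $g$, $\omega$ and $\alpha$.*

*(b) Let $n\ge2$, let $f$ be semismooth and regular at $x$, and let $\partial f(x)$ contain more than one point. Then there are $g\in S_1$, a vector $v\notin\partial f(x)$, and points $y(\zeta)\to x$ such that $\Gamma(y(\zeta),g)\to v$ as $\zeta\downarrow0$, uniformly in $\omega$ and $\alpha$.*

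*Proof.* (a) By Lebourg's theorem, each $\Gamma_j$ with $j\ne i(g)$ is the $j$th coordinate of a subgradient at a point near $x$. By (1), also $g^T\Gamma=g^T\xi'$ for such a subgradient $\xi'$. All these subgradients tend to $\xi$ by upper semicontinuity. Since $|g_{i(g)}|\ge n^{-1/2}$, the remaining coordinate tends to $\xi_{i(g)}$.

(b) Put $K=\partial f(x)$. By regularity, $\varphi=f'(x,\cdot)$ is the support function of $K$. It is differentiable on a dense cone $E$. For $u\in E$, the function $\xi\mapsto\xi^Tu$ has a unique maximizer $\xi(u)$ on $K$.

If $\xi(\cdot)$ were constant on $E$, then $\varphi$ would be linear and $K$ would be a singleton. Hence some coordinate $\xi(\cdot)_j$ is not constant on $E$. Since $n\ge2$, we can choose $g\in S_1$ with $-g\in E$ and $i(g)\ne j$. We then choose $u\in E$ with

$$\xi(u)_j\ne\xi(-g)_j.\tag{7}$$

Let $t=\sqrt{\zeta z(\zeta)}$ and $y(\zeta)=x+tu-\zeta g$. Then $z/t\to0$, $t/\zeta\to0$, and $p^0=x+tu$.

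Every point of the segments $[p^{l-1},p^l]$ has the form $x+tu'$ with $\|u'-u\|\le\sqrt n\,z/t\to0$. A limit $\xi$ of subgradients at such points belongs to $K$ by upper semicontinuity, and satisfies $\xi^Tu=\varphi(u)$ by semismoothness. Thus $\xi=\xi(u)$. Lebourg's theorem now gives $\Gamma_l\to\xi(u)_l$ for all $l\ne i(g)$.

By (1) and the Lipschitz continuity of $f$ near $x$,

$$g^T\Gamma=\frac{f(x+tu)-f(x+tu-\zeta g)}{\zeta}\to-\varphi(-g).$$

Hence $\Gamma$ converges, uniformly in $\omega$ and $\alpha$, to a vector $v$ with $v_j=\xi(u)_j$ and $v^T(-g)=\varphi(-g)$. If $v$ belonged to $K$, the last equality would force $v=\xi(-g)$, contrary to (7). □

**Corollary 3.2.** *Let $n\ge2$, and let a convex function $f$ be nondifferentiable at $x$. For every sufficiently small $\varepsilon>0$ and then all sufficiently small $\zeta$, some discrete gradient based in $B(x;\varepsilon)$ lies outside $\partial^G_\varepsilon f(x)+B(0;\varepsilon)$.*

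*Proof.* Let $a>0$ be the distance from the vector $v$ of Theorem 3.1(b) to $\partial f(x)$. By upper semicontinuity, $\partial^G_\varepsilon f(x)+B(0;\varepsilon)\subset\partial f(x)+B(0;a/2)$ for small $\varepsilon$. □

Thus [10, Lemma 3.3] fails at every kink of a convex function when $n\ge2$. Its proof takes the smallest of finitely many thresholds for $\zeta$, one for each base point, but those base points themselves depend on $\zeta$. The following part of the convergence theory remains valid.

**Corollary 3.3.** *Suppose that DGM, or LDGBM with $\gamma>0$, completes infinitely many outer iterations on a Lipschitz function, with $z_k/\zeta_k\to0$. If $\bar x$ is an accumulation point of $\{x^k\}$ and $\partial f(\bar x)=\{\xi\}$, then $\xi=0$.*

*Proof.* Outer iteration $k$ ends with a convex combination $\sum_l\lambda_l\Gamma(y^l,g^l)$ whose norm tends to zero. In DGM all the points $y^l$ equal $x^{k+1}$. In LDGBM, $\gamma\sum_l\lambda_l\|y^l-x^{k+1}\|^2\le\tilde\beta\le\delta_k$.

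Along a subsequence with $x^{k+1}\to\bar x$, the total weight of the base points outside any fixed neighbourhood of $\bar x$ therefore tends to zero. The discrete gradients are bounded, so the combination tends to $\xi$ by Theorem 3.1(a). □

### 3.2 Nonconvergence Proof for DGM

Let $n\ge2$ and $G=\|g^\circ\|_\infty$. After renaming and reflecting coordinates, we may assume that $i(g^\circ)=1$ and $g^\circ_1=G$. This may change the order and the signs of the difference steps, but Lemma 3.4 below is independent of both.

For $m\ge2$, define

$$h(x)=x_2-mx_1,\qquad f_m(x)=x_1+h(x)_+=\max\{x_1,\ x_2-(m-1)x_1\}.$$

Every subgradient of $f_m$ satisfies $\xi^T(e_1+me_2)=1$, so $f_m$ has no stationary point. We write vectors in $\operatorname{span}\{e_1,e_2\}$ as pairs.

**Lemma 3.4.** *Let $f=f_m$ and $i(g)=1$. Then $\Gamma(x,g)=(\Gamma_1,\theta)$ with $\theta\in[0,1]$. If $h(x+\zeta g)\ge(m+1)z$, then $\theta=1$. If $h(x+\zeta g)\le-(m+1)z$, then*

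$$\Gamma(x,g)=\Big(1-\frac{h(x)_+}{\zeta g_1}\Big)e_1.\tag{8}$$

*Proof.* The function does not depend on $x_3,\dots,x_n$, and its slopes in $x_2$ lie in $[0,1]$. We have $|h(p^j)-h(p^0)|\le(m+1)z$ for all $j$. In the two stated cases, all the points $p^j$ therefore lie in a single linear piece, and $\theta=1$ or $\theta=0$, respectively. Formula (8) follows from (1). □

Formula (8) is the source of the failure. Its right-hand side can have either sign, although the gradient at $x+\zeta g$ is $e_1$. Two such vectors can then have zero in their convex hull.

Put $r(x)=h(x)/\zeta$. We call $x$ *admissible* if

$$r(x)\ge1-c_2\qquad\text{or}\qquad r(x)\le-1/c_2 .$$

We measure the height above the valley $h=0$ by

$$U(x)=f_m(x)-\frac{x_2}{m}=\max\Big\{-\frac{h(x)}m,\ \Big(1-\frac1m\Big)h(x)\Big\}\ge\frac{|h(x)|}{m}.$$

**Lemma 3.5.** *Let $G<1-c_2$. There is $m_0$, depending only on $c_1$, $c_2$ and $G$, with the following property. Let $m\ge m_0$, let $(m+1)z\le(1-c_1)\zeta$, and let $x$ be admissible.*

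*Then the direction search for $f_m$ at $x$ either ends the outer iteration or gives a step to an admissible point $x^+=x+td$, with $d\in\operatorname{span}\{e_1,e_2\}$. The step is of one of two types:*

*(i) $U(x)-U(x^+)\ge c_2\nu t/2$ and $|x_2^+-x_2|\le\nu t$;*

*(ii) $1-c_2<r(x^+)<1$ and $t\le(m+1)\zeta/(1-c_2)$.*

*The search ends the outer iteration if $1-c_2\le r(x)\le1$. It does not do so if $|r(x)|\ge2m$ and $\delta<1$.*

*Proof.* Write $f=f_m$, $h=h(x)$ and $r=r(x)$. Denote the successive discrete gradients by $v^1,v^2$. We follow the search with $\delta=0$, since a positive $\delta$ can only end it earlier.

Assume that $mG\ge3$ and $(1-c_2)(m-1)\ge1/c_2$. Further lower bounds on $m$ arise in Case 3. Note that (8) applies whenever $i(g)=1$ and $r(x+\zeta g)\le-1$.

*Steps along $e_1$.* Suppose that $r>0$ and that $d=e_1$ passes (2) with $0<\nu\le m-1$. We have

$$f(x+te_1)-f(x)=\max\{-(m-1)t,\ t-h\}.\tag{9}$$

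The step size therefore satisfies $t-h=-c_2\nu t$. Since $t\ge\zeta$,

$$h(x^+)=h-mt=-(m-1-c_2\nu)t\le-\zeta/c_2 .$$

Thus $x^+$ is admissible. The coordinate $x_2$ is unchanged, so the step has type (i).

*Case 1: $r\le-1/c_2$.* Here $r(x+\zeta g^\circ)\le r+1-mG\le-1$, so $v^1=e_1$. The search tests $d=-e_1$, and

$$f(x-te_1)-f(x)=-t+(h+mt)_+ .$$

Put $p=r+m$. If $p\le1-c_1$, the test is passed. Equality in (3) then gives $h(x^+)=(1-c_2)t\ge(1-c_2)\zeta$. So $x^+$ is admissible and the step has type (i).

If $p>1-c_1$, the test fails. Since $h(x-\zeta e_1)=p\zeta\ge(m+1)z$, Lemma 3.4 and (1) give $v^2=(1-p,1)$. The shortest vector in $[v^1,v^2]$ is $(1,p)/(1+p^2)$. Hence

$$\nu=(1+p^2)^{-1/2}\ge\frac1{m+1},\qquad d=-\nu(1,p).$$

Along $d$, the function $h$ increases at the rate $\nu(m-p)=\nu|r|$. Therefore

$$f(x+td)-f(x)=-\nu t+|r|(\nu t-\zeta)_+ .$$

As $\nu\le1$, this direction passes (2). Equality in (3) yields

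$$r(x^+)=\frac{(1-c_2)\nu t}{\zeta}=\frac{(1-c_2)|r|}{|r|-1+c_2}.$$

This number lies in $(1-c_2,1)$ because $c_2|r|\ge1$. In particular, $t\le\zeta/((1-c_2)\nu)$, and the step has type (ii).

*Case 2: $1-c_2\le r\le mG-2$.* Formula (8) applies to both $g^\circ$ and $e_1$. Since $r>G$, we get $v^1=-be_1$ with $b=r/G-1\in(0,m-1)$. The search tests $d=e_1$. If the test is passed, we have a step along $e_1$ as above. Otherwise $v^2=(1-r)e_1$.

If $r\le1$, the test does fail by (9), and $0\in[v^1,v^2]$. The outer iteration ends.

If $r>1$ and the test fails, then $\bar v=v^2$ and $\nu=r-1$. The direction is again $e_1$, and now it passes (2) by (9).

*Case 3: $r>mG-2$.* Write $v^1=(-b,\theta)$. By (1),

$$-bG+\theta g_2^\circ=G+\max\{g_2^\circ-mG,\ -r\}.$$

The maximum lies in $[-mG-1,-mG+2]$, so $|b-(m-1)|\le3/G$.

Put $\nu=\|v^1\|$, $d=(b,-\theta)/\nu$ and $\mu=((m-1)b+\theta)/\nu$. Then

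$$h(x+td)=h-(\mu+d_1)t,\qquad f(x+td)-f(x)=\max\{-\mu t,\ d_1t-h\}.$$

As $m\to\infty$, the quantities $b/m$, $\nu/m$, $\mu/m$ and $d_1$ tend to $1$, at a rate that depends only on $G$. We may therefore choose $m_0$ so that $b>1$ and

$$\mu-c_1\nu\ge\frac1{c_2},\qquad c_2m\nu^2\ge2,\qquad\frac{c_1\nu}{d_1}\le\min\{b,m-1\},\qquad(d_1-c_1)(mG-3)\ge1.\tag{10}$$

By the first inequality, $d$ passes (2) exactly when $r\ge d_1+c_1\nu$.

Suppose that it passes. Then $t=h/(d_1+c_2\nu)$, and $h(x^+)=-(\mu-c_2\nu)t\le-\zeta/c_2$. Moreover, $|x_2^+-x_2|=\theta t/\nu\le\nu t$, and

$$U(x)-U(x^+)=c_2\nu t-\frac{\theta t}{m\nu}\ge\frac{c_2\nu t}2 .$$

So $x^+$ is admissible and the step has type (i).

Suppose that it fails. Then $r(x+\zeta d)<c_1\nu-\mu\le-1$ and $i(d)=1$. By (8), $v^2=-b'e_1$ with $b'=r/d_1-1$. By (10),

$$mG-3<b'<c_1\nu/d_1\le\min\{b,m-1\}.$$

Hence $(v^1)^Tv^2\ge\|v^2\|^2$, so $\bar v=v^2$ and the next direction is $e_1$. The last inequality in (10) gives $r-1\ge d_1b'-1\ge c_1b'$. By (9), this direction passes (2), and we have a step along $e_1$.

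Finally, suppose that $|r|\ge2m$. We are then in Case 1 or Case 3, we have $\|v^1\|\ge1$, and the first direction tested passes (2). This proves the last assertion. □

**Theorem 3.6.** *Let $n\ge2$, $0<c_2\le c_1<1$, $\|g^\circ\|_\infty<1-c_2$ and $m\ge m_0$. Let $\{\zeta_k\}$ be nonincreasing and summable, let $0<\delta_k\to0$, and let $(m+1)z_k\le(1-c_1)\zeta_k$ for all $k$. Apply DGM to $f_m$ from any point $x^1$ outside the strip*

$$-\zeta_1/c_2<h(x)<(1-c_2)\zeta_1.\tag{11}$$

*Then every outer iteration is finite, and $\{x^k\}$ converges to a nonstationary point.*

*Proof.* The starting point is admissible. Admissibility is preserved by each step, by Lemma 3.5, and also when $\zeta$ decreases.

In outer iteration $k$, a step of type (i) lowers the nonnegative function $U$ by at least $c_2\delta_k\zeta_k/2$. After a step of type (ii), the next direction search ends the outer iteration. Hence each outer iteration is finite and contains at most one step of type (ii).

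Such a step raises $U$ by at most $\zeta_k$, since $U(x^+)\le h(x^+)<\zeta_k$. Put $Z=\sum_k\zeta_k$. Then $U$ never exceeds $U(x^1)+Z$, and its total decrease over the steps of type (i) is at most this number. The total variation of the coordinate $x_2$ is therefore at most

$$\frac2{c_2}\big(U(x^1)+Z\big)+\frac{(m+1)Z}{1-c_2}.\tag{12}$$

So $x_2^k$ converges, while $x_3,\dots,x_n$ never change. Once $\delta_k<1$, the last assertion of Lemma 3.5 gives $|h(x^{k+1})|<2m\zeta_k$. Thus $x_1^k$ converges too. The limit is nonstationary because $f_m$ has no stationary point. □

The strip (11) has width at most $(1+1/c_2)\zeta_1/m$. The parameters $\alpha$ and $\omega$ are unrestricted and may change, even randomly, at every evaluation.

The next corollary removes the explicit bound on $z_k$ and makes the level sets bounded.

**Corollary 3.7.** *Let $n\ge2$, $0<c_2\le c_1<1$ and $\|g^\circ\|_\infty<1-c_2$. Let $\{\zeta_k\}$ be nonincreasing and summable, with $z_k/\zeta_k\to0$ and $0<\delta_k\to0$. For every bounded set $X\subset\mathbb R^n$, there is a convex piecewise linear function with bounded level sets on which DGM converges to a nonstationary point from every $x^1\in X$.*

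*Proof.* Fix $m\ge m_0$. The bound on $z_k$ in Theorem 3.6 holds from some index $k_0$ on.

The discrete gradients of $f_m$ are bounded. For small $\lambda>0$, DGM applied to $\lambda f_m$ therefore ends all outer iterations $k<k_0$ without moving. From then on, it coincides with DGM applied to $f_m$ with the tolerances $\delta_k/\lambda$. Let $f$ be a translate of $\lambda f_m$ whose strip (11) misses $X$. By Theorem 3.6, all runs from $X$ converge to nonstationary points of $f$.

By (12) and the bound on $U$, a single ball contains all the iterates, test points and points $p^j$ of these runs. For large $R$, the function

$$F(x)=\max\{f(x),\ \|x\|_\infty-R\}$$

agrees with $f$ near that ball and has bounded level sets. Since $F\ge f$, the largest step allowed by (3) is the same for both functions. Hence the runs are identical. □

### 3.3 Nonconvergence Proofs for LDGBM

We keep the coordinates and notation of Section 3.2. The initial direction $g^\circ$ is now arbitrary.

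**Theorem 3.8.** *Let $n\ge2$, $m\ge\max\{4/G,\,1+2/q\}$, and $(m+1)z_k\le\zeta_k$ for all $k$. Assume (M2). Suppose that the line search first tries $t=\tau$ and accepts it if (6) holds. For all sufficiently small $\lambda>0$, there is a nonempty open strip of starting points from which LDGBM behaves as follows on $\lambda f_m$.*

*(a) If $\tau=1$, it stops with $\tilde v=0$ and $\tilde\beta=0$ at a point where the objective has a nonzero gradient.*

*(b) If $0<\tau<q$, it completes infinitely many outer iterations, and $\{x^k\}$ converges to a nonstationary point.*

*Proof.* Let $c=G/q-1$ if $G>q$, and let $c=1/q-1$ otherwise. In both cases $0<c\le1/q-1$. Take

$$\lambda\le\min\Big\{\frac G2\sqrt{\sigma\delta_1},\ \frac{\zeta_3}{2m}\Big\}.$$

The strip consists of the points $x^1$ with

$$h(x^1)=(1+\kappa)\max\{G,q\}\,\zeta_1,\qquad0<\kappa<\min\{c/4,1/2\}.$$

In outer iteration $k$, put $\eta=h(x)/\zeta_k-1$. By (8),

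$$\Gamma(x,e_1)=-\lambda\eta e_1\qquad\text{if }0\le\eta\le m-2.\tag{13}$$

From the second outer iteration on, we shall have $0\le\eta\le2/q-1\le m-2$.

*The first outer iterations.* Since $mG\ge4$, formula (8) gives $\Gamma(x^1,g^\circ)=-\lambda be_1$, where

$$b=(1+\kappa)\max\{1,q/G\}-1\in[\kappa,\,2/G).$$

By the choice of $\lambda$, test (4) holds at once. The method sets $g=e_1$ and $\delta_2=\lambda^2b^2$.

If $G>q$, then $b=\kappa$, and the second outer iteration starts with $\eta=(1+\kappa)G/q-1$. If $G\le q$, it starts with $\eta=\kappa$ and ends at once. In that case $\delta_3\le\lambda^2\kappa^2$, and the third starts with $\eta=(1+\kappa)/q-1$.

In either case we reach an outer iteration $k\in\{2,3\}$ that starts with

$$D=I,\qquad g=e_1,\qquad c\le\eta\le2/q-1,\qquad0<\delta_k\le\lambda^2\kappa^2 .$$

From now on, a vector of the form (13) can pass (4) only if $\eta\le\sqrt2\kappa<\min\{c/2,1\}$.

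*One step.* Suppose that $\eta>0$ and $De_1=\Delta e_1$. Then $d=\Delta\lambda\eta e_1$ and $w=\Delta\lambda^2\eta^2$. At the trial point, $\eta$ is replaced by $(1-\rho)\eta$, where

$$\rho=\tau\Delta\lambda m/\zeta_k .$$

If $\rho\le1$, the trial point still has $h>0$, so the objective decreases by $(m-1)\tau\Delta\lambda^2\eta$. This exceeds $\varepsilon_L\tau w$ because $\eta\le m-2$. The step is therefore serious, with

$$s=\frac{\rho\eta\zeta_k}{m}e_1,\qquad u=\lambda\rho\eta e_1 .$$

By (M2), the new matrix has $\Delta=\zeta_k/(\lambda m)$.

*The whole run.* The first step has $\Delta=1$ and $\rho\le1/2$. It leaves $\eta\ge c/2$, so (4) still fails. All later steps of this outer iteration have $\rho=\tau$.

If $\tau=1$, the second step gives $\eta=0$. Then $\tilde v=0$ and $w=0$, and the method stops by (5). At this point $h=\zeta_k>0$, and the gradient is $\lambda(1-m,1)$. This proves (a).

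If $\tau<q$, then $\eta$ decreases geometrically, and the outer iteration ends with $0<\eta<1$ and $w>0$. The next one starts with $g=e_1$ and $1/q-1<\eta<2/q-1$, so (4) fails. Its first step has $\rho=\tau/q<1$, and its later steps have $\rho=\tau$. The same argument applies to every subsequent outer iteration.

Only $x_1$ changes, and $0<h(x^{k+1})<2\zeta_k$. Hence $\{x^k\}$ converges, and its limit is nonstationary. This proves (b). □

For any bounded set of starting points in the strip, the truncation used in Corollary 3.7 gives bounded level sets without changing the runs. Part (b) therefore contradicts [10, Theorem 3.6] for the pseudo-code given there.

**Remark 3.1.** LMBM [8] also has a safeguard that adds a multiple of the identity to $D$ when $\tilde v^TD\tilde v$ is a small fraction of $\|\tilde v\|^2$. Part (a) is unaffected by this safeguard, since $\Delta\ge1$ throughout that run. Our proof of part (b) does not allow it, since there $\Delta\to0$. The next theorem covers such safeguards, but its starting points form a set of measure zero.

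**Theorem 3.9.** *Let $n\ge4$ and $g^\circ=e_1$. Fix $\alpha\in(0,1]$ and $\omega\in\{-1,1\}^n$, and assume (M1). There are a convex, piecewise linear, $\sqrt3$-Lipschitz function $f$ and a hyperplane $H$ with the following property.*

*For every $x^1\in H$, all $\zeta_k,z_k>0$, every line search and every choice of aggregation weights, all iterates of LDGBM lie on a bounded segment of the line $x^1+\mathbb Re_1$. Every point $x$ of this line satisfies $\operatorname{dist}(0,\partial f(x))\ge1/\sqrt5$.*

*Proof.* After reflecting coordinates, we may assume that $\omega_2=\omega_3=\omega_4=1$. Put

$$f(x)=|x_1|+\psi(x_2,x_3,x_4),\qquad\psi(x_2,x_3,x_4)=\max\{x_4-x_3,\ x_3-\alpha x_2\}.$$

Every subgradient of $f$ has norm at most $\sqrt3$ and satisfies $\xi^T(e_3+2e_4)=1$. This proves the Lipschitz bound and the last assertion.

Let $H$ be the hyperplane on which the two pieces of $\psi$ agree. At a point of $H$, a displacement changes $\psi$ by the value of $\psi$ at that displacement. Moreover,

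$$\psi(\alpha^2,0,0)=\psi(\alpha^2,\alpha^3,0)=\psi(\alpha^2,\alpha^3,\alpha^4)=0 .$$

For $y\in H$ and $g=\pm e_1$, it follows that $f(p^1)=f(p^2)=\dots=f(p^n)$. Thus $\Gamma(y,g)$ is a multiple of $e_1$.

By (M1) and induction, all aggregates, search directions and stored vectors $s,u$ are multiples of $e_1$. Hence all trial points lie on $x^1+\mathbb Re_1\subset H$. Serious steps decrease $f$, so they decrease $|x_1|$, and the iterates stay on a bounded segment. □

To obtain bounded level sets, replace $\psi$ by $\max\{\psi,\|(x_2,\dots,x_n)\|_\infty-R\}$. For a given starting point, bounded $\{z_k\}$ and large $R$, this changes neither the run nor the subdifferential on the line.

The example also gives $\Gamma(0,e_1)=e_1\notin\partial f(0)$ for all $\zeta$ and $z$. So, for any fixed $\alpha$, even the pointwise approximation quoted in [10, Proposition 2.2] can fail.

## 4 Numerical Example

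In this section we trace a run of DGM in exact arithmetic. It is verified directly and does not rely on Theorem 3.6. Let

$$f(x)=f_4(x)=\max\{x_1,\ x_2-3x_1\},\qquad c_1=c_2=\tfrac15,\qquad g^\circ=(\tfrac45,\tfrac35).$$

Take $\zeta_k=(7/12)^{k-1}$, $z_k\le\zeta_k/5$, $\delta_k<1/6$ and $x^1=(-2/5,0)$. Formula (8) applies to every discrete gradient that is computed. Table 1 shows the first outer iteration.

Table 1: The first outer iteration of DGM

| $x$ | $f(x)$ | New discrete gradient | $d$ | $f(x+\zeta_1d)-f(x)$ | Outcome |
|---|---|---|---|---|---|
| $(-2/5,0)$ | $6/5$ | $(-1,0)$ | $e_1$ | $-3/5$ | step, $t=4/3$ |
| $(14/15,0)$ | $14/15$ | $(1,0)$ | $-e_1$ | $-11/15$ | step, $t=7/6$ |
| $(-7/30,0)$ | $7/10$ | $(-1/6,0)$ | $e_1$ | $1/15$ | test (2) fails |
| $(-7/30,0)$ | $7/10$ | $(1/15,0)$ | | | $\bar v=0$ |

We have $x^2=\frac7{12}x^1$ and $\zeta_2=\frac7{12}\zeta_1$. Since $f$ is positively homogeneous, the same computation repeats at every scale. Each outer iteration ends with $\bar v=0$, and $x^k\to0$. Yet $f(-t,-4t)=-t$ for all $t>0$.

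## 5 Conclusions

We have shown that, for convex functions of at least two variables, the uniform approximation property of discrete gradients holds exactly at the points of differentiability. Under the assumptions of Corollary 3.3, DGM and LDGBM can accumulate at such a point only if it is stationary.

This guarantee does not extend even to the maximum of two linear functions. Under the assumptions of Theorems 3.6 and 3.8, both methods fail from open sets of starting points, however small the difference steps are. These results do not contradict the numerical experiments of [3, 10], but they show that the stationarity tests of the two methods are not certificates.

Two cases remain open. We have not analysed DGM with a new random first direction in each search. We also do not know whether LDGBM with all the safeguards of LMBM can generate an infinite sequence converging to a nonstationary point from an open set of starting points.
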